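# Active Experiments Without a Learnable Predictor: The Exact Efficiency Bound in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active experiment screens $T$ units, pays for $n$ outcomes, and uses a predictor to estimate the mean outcome. We study the case where the best available predictor depends on $d\gg n$ features and cannot be learned. For $T/n\to\infty$ at most a small polynomial rate, we find the exact asymptotic minimax risk over all sequential designs and all estimators. The risk is an explicit function of $n\log(T/n)/d$. It is the same for every feature distribution with bounded sixth moments and concentrated quadratic forms, and it requires no outcome model. The variance of an oracle who knows the best predictor is attainable if and only if $d=o(n\log(T/n))$. By contrast, the usual prediction-powered estimator gains nothing from the features, in the worst case, once $d/n\to\infty$. We attain the bound with an explicit online design that never looks at an outcome. Up to a rarely triggered budget cap, its estimator is exactly unbiased for every population, and it admits asymptotically exact confidence intervals.

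## 1. Introduction

Predictions can stand in for many of the costly outcomes in an experiment. In the prediction-guided active experiments of Ao, Chen and Simchi-Levi (2024), units arrive one at a time, a fraction $\gamma$ of them are labeled, and the predictor is refitted as labels accumulate. Their estimator is efficient relative to the limiting predictor, provided the fitted functions converge.

That condition is hardest to meet where active experiments are most useful. An experimenter may have a few hundred labels and a pretrained model with thousands of features. Refitting its last layer might explain much of the remaining variance, but there are too few labels to do so. Two questions follow. (1) How much of this variance can an experiment remove when the predictor that explains it cannot be learned? (2) Which design removes it, and can inference remain valid for arbitrary outcomes?

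The resource we use is the choice of which units to skip. After $t$ labels, the sum of the labeled feature vectors has length about $\sqrt{td}$, and a new vector adds about $d$ to its squared length. Among $1/\gamma$ candidates, one has a component of about $\sqrt{2\log(1/\gamma)}$ against the sum. Labeling it subtracts about $2\sqrt{2td\log(1/\gamma)}$. The two effects are comparable when $d$ is of order $n\log(1/\gamma)$.

Theorem 1 answers the first question by giving the minimax risk on this scale, with its exact constant. Theorem 2 answers the second. The difficulty is that the selection must be very uneven, yet must add neither bias nor variance for outcomes that are nonlinear in the features. We achieve this by writing each unit's labeling weight as a martingale in the earlier labeling decisions.

### 1.1 Related Work

We draw on three lines of work.

**Prediction-Powered and Active Inference.** Angelopoulos et al. (2023), Zrnic and Candès (2024) and Ao et al. (2024) correct a predictor by inverse probability weighting, as in Robins et al. (1994). Chen et al. (2025) add balancing constraints on model uncertainty, and Skalnes and Oberst (2026) use fixed-size sampling. Armstrong (2022) and Li and Simchi-Levi (2026) prove efficiency bounds for general adaptive designs at a fixed data distribution. Robins and Ritov (1997) showed that semiparametric bounds need not be attainable uniformly with high-dimensional covariates. We identify the bound that is attainable in our setting.

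**Covariate Balancing.** Balancing can replace regression adjustment (Deville and Tillé 2004, Harshaw et al. 2024). The strongest guarantees we know of allow $d=o(n)$ covariates; see Cytrynbaum (2026). Steering against a running imbalance is the idea behind herding (Welling 2009) and the self-balancing walk (Alweiss et al. 2021). Our design operates where the features far outnumber the sampled units.

**Online Optimization of Random Vectors.** The scale $n\log(T/n)$ is familiar from restricted isometries (Candès and Tao 2005) and sparse regression codes (Venkataramanan et al. 2014). Fiedler et al. (2026) characterize online sign balancing by a control problem, and Jo and Lee (2026) prove universality of its value for i.i.d. entries. Those results concern the norm of a signed sum. Our problem also involves dependent features, outcome-adaptive designs, arbitrary estimators and misspecification.

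## 2. Model

### 2.1 Basic Setup

A unit has covariates $Z\sim P$, an outcome $Y$, and a prediction $F=f(Z)$. The target is $\theta=\mathbb E Y$. The experimenter also has features $\phi=\phi(Z)\in\mathbb R^d$, standardized so that $\mathbb E\phi=0$ and $\mathbb E\phi\phi^\top=I_d$. Every square-integrable outcome can be written as
$$Y-F=\alpha+\beta^\top\phi+e,\qquad \mathbb E e=0,\quad \mathbb E[e\phi]=0 .$$
Fix $\sigma,\tau>0$. Let $\mathcal P$ be the set of laws of $(Z,Y)$ with marginal $P$, $\|\beta\|\le\tau$ and $\mathbb E e^2\le\sigma^2$. The residual $e$ may be heteroscedastic and may depend nonlinearly on $Z$.

**Assumption 1.** For a constant $K$ and a sequence $\varepsilon=\varepsilon_n$:

(a) $\operatorname{Var}F\le K$, and $\mathbb E(w^\top\phi)^6\le K$ for all unit vectors $w$.

(b) $\operatorname{Var}(\phi^\top\Gamma\phi)\le\varepsilon d^2\|\Gamma\|_{\rm op}^2$ for all symmetric $\Gamma$.

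Part (b) with $\varepsilon\to0$ is the condition of Bai and Zhou (2008) for the Marchenko–Pastur law. The feature conditions hold, with $\varepsilon$ polynomially small in $d$, in each of the following cases:

- independent coordinates with bounded sixth moments;
- isotropic log-concave vectors, by the Poincaré inequality of Klartag (2023);
- all interactions of a fixed order among independent signs (Bryson et al. 2021).

### 2.2 Sequential Designs

Units $t=1,\dots,T$ arrive i.i.d. After seeing $Z_t$, the experimenter chooses $\Delta_t\in\{0,1\}$ and observes $Y_t$ if $\Delta_t=1$. The choice may be randomized and may use everything observed so far. At most $n$ units may be labeled. The minimax risk is
$$R_n=\inf_{\text{design},\ \hat\theta}\ \sup_{\mathcal P}\ \mathbb E(\hat\theta-\theta)^2 .$$
Write $\gamma=n/T$ and $L=\log(1/\gamma)$. The objects $T,d,P,f,\phi$ all depend on $n$.

**Assumption 2.** As $n\to\infty$, we have $d\ge n$, $\gamma\to0$, $(\varepsilon+1/n)\gamma^{-k_0}\to0$, and
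$$a_n:=\sqrt{2nL/d}\ \to\ a\in[0,\infty].$$
Here $k_0$ is a sufficiently large absolute constant.

In the examples above, this permits $n\ll T\le n^{1+c}$ for some $c>0$. There are two benchmarks. Uniform sampling with the predictor $F$ has worst-case risk $(\sigma^2+\tau^2+o(1))/n$. An oracle who knows $\beta$ achieves $(\sigma^2+o(1))/n$.

## 3. The Efficiency Bound

### 3.1 Exact Minimax Risk

Let $y_1=\sqrt{\sigma^2+\tau^2}$. For $y_0\in(\sigma,y_1)$ and $k=1,2$, set
$$J_k=\int_{y_0}^{y_1}\frac{2y^k(y-y_0)}{(y^2-\sigma^2)^2}\,dy .$$
For $0<a<\infty$, choose $y_0$ so that $J_2=a^2$, and define
$$V(a)=y_0J_2/J_1,\qquad V(0)=\sigma^2+\tau^2,\qquad V(\infty)=\sigma^2 .$$
Lemma 1 below shows that $V$ is well defined, and that $\sigma^2<V(a)<\sigma^2+\tau^2$ for $0<a<\infty$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$nR_n\to V(a).$$
*In particular, the oracle risk is attainable if and only if $d=o(n\log(T/n))$. The features give no first-order gain if and only if $d/(n\log(T/n))\to\infty$.*

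The lower bound allows the design to know $P$ and to adapt to outcomes. The design that attains it uses no outcomes, and uses $P$ only to standardize the features.

Some condition on the features is needed. For the standardized indicators of $d+1$ equally likely cells, $nR_n\to\sigma^2+\tau^2$ whenever $d/n\to\infty$ and $T/n\to\infty$ (Appendix A.4).

### 3.2 Two Comparisons

The standard estimator in sequential active inference has the form
$$\frac1T\sum_{t=1}^T\Big[f_t(Z_t)+\frac{\Delta_t}{\pi_t(Z_t)}\big(Y_t-f_t(Z_t)\big)\Big].\tag{1}$$
Here the predictor $f_t$ and the labeling probability $\pi_t>0$ are fitted to the observed past. No way of fitting them recovers any of the gain in Theorem 1.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $d/n\to\infty$. Consider any estimator (1) with square-integrable summands that uses at most $n$ labels in expectation under every law. Its worst-case risk is at least $(\sigma^2+\tau^2-o(1))/n$.*

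The proof shows that no $f_t$ improves on $F+\alpha$ in the worst case. Thus, when $n\ll d\ll n\log(T/n)$, an experiment can be fully efficient although nothing useful for prediction is learned.

For Gaussian features, the threshold does not come from having to decide online.

**Proposition 2.** *Let $\phi\sim N(0,I_d)$, $T/n\to\infty$ and $a_n\to a<\infty$. Suppose the design sees all $T$ covariates in advance. Then the minimax risk is still at least $(\sigma^2+\rho\tau^2-o(1))/n$, where $\rho\in(0,1]$ solves $\rho-1-\log\rho=a^2$.*

## 4. The Optimal Design

### 4.1 Implementation

In this section $a\in(0,\infty)$ denotes any target value with $a\le\lim a_n$, and $G$ is a standard normal variable. The design has three ingredients.

**Step 1: A schedule.** Take continuous positive functions $\nu,c$ on $[0,1]$ with $\int_0^1\nu=1$. They set the labeling rate and the contribution of each unit to the running imbalance. Put
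$$\nu_t=\nu(t/T),\qquad c_t=c(t/T),\qquad q_t=\frac1T\sum_{s\le t}\nu_sc_s^2 .$$
With $\pi_s$ the probability used to label unit $s$, define
$$\zeta_s=\frac{\Delta_s-\pi_s}{\sqrt{1-\pi_s}},\qquad h_s(z)=\frac{c_s\zeta_s\,\phi(Z_s)^\top\phi(z)}{\sqrt{nd}},\qquad H_t(z)=\sum_{s\le t}h_s(z).$$
The score $H_t(z)$ measures how well a unit $z$ aligns with the imbalance.

**Step 2: A tilt.** Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Let $\ell=\sqrt{2L}-2$ and $\vartheta=\min\{1-\gamma,a/a_n\}$, and set
$$\psi(x)=1-\vartheta+\vartheta\,\frac{\chi(x+\ell)}{\mathbb E\chi(G+\ell)},\qquad U=2\sup\psi .$$
We would like to label unit $t$ with probability $\gamma\nu_t\,\psi(H_{t-1}(Z_t)/\sqrt{q_{t-1}})$. The average of this tilt over past decisions is only approximately one, however, and the error would cause bias.

**Step 3: A martingale version of the tilt.** We replicate the tilt by a discrete stochastic integral, as in delta hedging (Black and Scholes 1973). Let $u_t\equiv1$ for $t\le n$. For $t>n$ let
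$$u_t(q,x)=\mathbb E\,\psi\Big(\frac{x+\sqrt{q_{t-1}-q}\;G}{\sqrt{q_{t-1}}}\Big),\qquad 0\le q\le q_{t-1}.$$
If $\|\phi(z)\|^2>2d$, put $\omega_t(z)=1$. Otherwise consider the partial sums
$$1+\sum_{s\le r}\partial_xu_t\big(q_{s-1},H_{s-1}(z)\big)\,h_s(z),\qquad r=0,\dots,t-1 .$$
Let $\omega_t(z)$ be the first of them outside $[\gamma/2,U]$, or the last one if none is outside. Let $\bar\omega_t(z)$ be the point of $[\gamma/2,U]$ nearest to $\omega_t(z)$.

> **Algorithm 1.**
>
> 1. Label a separate pilot sample of $n_0\ge n^{3/4}$ units. Let $\tilde\alpha$ be its mean of $Y-F$.
> 2. For $t=1,\dots,T$, label unit $t$ with probability $\pi_t=\gamma\nu_t\bar\omega_t(Z_t)$. Set $D_t=\Delta_t\,\omega_t(Z_t)/\pi_t$.
> 3. Output
> $$\hat\theta=\tilde\alpha+\frac1T\sum_{t=1}^T\big[F_t+D_t(Y_t-F_t-\tilde\alpha)\big].$$

We show below that $\gamma U\to0$, and we take $n$ large enough that $\pi_t\le1/2$. The cost is $O(T^2d)$ arithmetic operations and $O(T^2)$ one-dimensional Gaussian integrals.

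Unless the sum was stopped, $D_t=\Delta_t/(\gamma\nu_t)$. The estimator therefore divides by the average labeling rate. Estimator (1) divides by the conditional probability, which cancels the effect of the selection.

### 4.2 Asymptotic Efficiency

For a schedule $(\nu,c)$, define
$$q(s)=\int_0^s\nu c^2,\qquad b(s)=a\,c(s)\int_s^1q^{-1/2},\qquad A=\int_0^1\frac1\nu,\qquad B=\int_0^1\nu\Big(\frac1\nu-b\Big)^2 .$$

**Theorem 2.** *(a) For every fixed sequence of covariates and outcomes, and with no assumption on $\phi$, Algorithm 1 satisfies $\mathbb E\hat\theta=T^{-1}\sum_tY_t$.*

*(b) Under Assumptions 1 and 2, $n^{-1}\sum_t\Delta_t\to1$ in probability. Uniformly over $\mathcal P$,*
$$n\,\mathbb E(\hat\theta-\theta)^2=v_n+o(1),\qquad v_n:=A\,\mathbb Ee^2+B\|\beta\|^2 .$$

*(c) If also $\mathbb Ee^4$ is bounded and $v_n$ is bounded away from zero, then $\sqrt{n/v_n}\,(\hat\theta-\theta)\to N(0,1)$ in distribution. The pilot gives a consistent estimator of $v_n$.*

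It remains to choose the schedule. The last part of the next lemma is used for the lower bound.

**Lemma 1.** *The function $V$ is well defined and continuous on $[0,\infty]$. For $0<a<\infty$ it satisfies $\sigma^2<V(a)<\sigma^2+\tau^2$, and the following hold.*

*(a) Define $y=y(s)\in[y_0,y_1]$ by $J_1s=\int_{y_0}^{y}2x(x-y_0)(x^2-\sigma^2)^{-2}dx$. The schedule $\nu=yJ_1/J_2$, $c=a(y^2-\sigma^2)/y$ satisfies $A\sigma^2+B\tau^2=V(a)$.*

*(b) Define $x=x(s)\in[0,1)$ by $-x-\log(1-x)=2a^2s$. The flat schedule $\nu=1$, $c=1/(1-x)$ has $A=1$ and $B=x(1)^2/(4a^2)<\min\{1,1/(4a^2)\}$.*

*(c) There is a continuous $\kappa>0$ on $[0,1]$ such that, with $Q(r)=\int_0^r\kappa^2$,*
$$\Lambda(\kappa):=\frac1{\sigma^2}\int_0^1\big(1+a\sqrt Q-\kappa\big)_+^2+\frac{Q(1)}{\tau^2}=\frac1{V(a)} .$$

Schedule (a) is minimax. Schedule (b) needs neither $\sigma$ nor $\tau$, and to first order it is never worse than uniform sampling with the predictor $F$.

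## 5. Numerical Illustration

The table evaluates the limiting formulas. Each entry is the fraction of the explainable variance $\tau^2$ that remains.

| $d/(n\log(T/n))$ | 32 | 8 | 2 | 1/2 |
|---|---|---|---|---|
| Any estimator (1), lower bound | 1 | 1 | 1 | 1 |
| Algorithm 1, flat schedule | 0.71 | 0.49 | 0.22 | 0.06 |
| Gaussian pool seen in advance, lower bound | 0.69 | 0.45 | 0.16 | 0.01 |

As $a\to0$, the last two rows are $1-\frac43a+O(a^2)$ and $1-\sqrt2\,a+O(a^2)$. The same pair of constants arises for large submatrices of a Gaussian matrix (Gamarnik and Li 2018).

## 6. Conclusion

The precision of an active experiment is not limited by the predictor it can learn. With $n$ labels chosen from $T$ units, it can remove the variance explained by any $o(n\log(T/n))$ features satisfying Assumption 1, and $V(a)$ gives the exact loss beyond that range. Our analysis takes the mean and covariance of the features as known, and it restricts $T/n$ to grow at most like a small power of $n$. The exact constants for fixed $\gamma$, and for designs that see the whole pool, remain open.

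## Appendix A. Proof of Main Results

### A.1 Conventions and Feature Estimates

Constants $C$ do not depend on $n$, on the law in $\mathcal P$, or, in the lower bound, on the design. We write $O_\gamma(x)$ for a quantity bounded by $C\gamma^{-k}x$, where $k$ is an absolute constant.

A quantity is *negligible* if it is $O_\gamma((\varepsilon+1/n)^{k'})$ for an absolute $k'>0$. Negligibility is preserved by taking positive powers and by multiplying by $O_\gamma(1)$. Only finitely many exponents occur below, and $k_0$ is chosen so that all negligible quantities tend to zero. All bounds are uniform in the time indices.

We write $\langle g,g'\rangle=\int gg'\,dP$, $\|g\|_p$ for the $L^p(P)$ norm, and $M[g]=\int g\,\phi\phi^\top dP$. Assumption 1 gives
$$\mathbb E\|\phi\|^6\le Kd^3,\qquad \mathbb E(\|\phi\|^2/d-1)^2\le\varepsilon .$$

**Lemma 2.** *For $g\in L^2(P)$ and symmetric $\Gamma$,*
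$$\Big\|\int g\phi\,dP\Big\|\le C\|g\|_{4/3},\qquad \|M[g]-\langle g,1\rangle I_d\|_F^2\le C\sqrt\varepsilon\,d\,\|g\|_2^2,\qquad \operatorname{Var}(\phi^\top\Gamma\phi)\le C\sqrt\varepsilon\,d\,\|\Gamma\|_F^2 .$$

*Proof.* Hölder's inequality and Assumption 1(a) give the first bound, and also $\|M[g]\|_{\rm op}\le C\|g\|_2$. For the second bound we may assume $\langle g,1\rangle=0$. Then
$$\|M[g]\|_F^2=\operatorname{Cov}\big(g,\phi^\top M[g]\phi\big)\le\|g\|_2\sqrt\varepsilon\,d\,\|M[g]\|_{\rm op}.$$
For the third, take $g=\phi^\top\Gamma\phi-\operatorname{tr}\Gamma$. Then $\|g\|_2^2=\operatorname{tr}(\Gamma M[g])\le\|\Gamma\|_F\|M[g]\|_F$, and the second bound applies. ∎

We also use the following form of Taylor's theorem. Suppose $\partial_qu=-\frac12\partial_x^2u$, and the $x$-derivatives of $u$ of orders two to four are $O_\gamma(1)$. Then
$$u(q+\delta,x+h)-u(q,x)=h\,\partial_xu+\tfrac12(h^2-\delta)\,\partial_x^2u+O_\gamma\big(|h|^3+|h|\delta+\delta^2\big),\tag{2}$$
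with the derivatives evaluated at $(q,x)$.

### A.2 Proof of Lemma 1

As a function of $y_0$, $J_2$ is continuous and strictly decreasing. It tends to $\infty$ as $y_0\downarrow\sigma$ and to $0$ as $y_0\uparrow y_1$. So $y_0$ is unique and depends continuously on $a$.

The ratio $\lambda=J_2/J_1$ lies in $(y_0,y_1)$. This gives the strict bounds on $V=\lambda y_0$, and continuity at $a=0$. As $a\to\infty$, we have $J_1\to\infty$ while
$$0\le J_2-\sigma J_1\le\int_\sigma^{y_1}2y(y+\sigma)^{-2}dy .$$
Hence $\lambda\to\sigma$ and $V\to\sigma^2$.

Write $v=y^2-\sigma^2$. Integrating $\frac{d}{dy}\frac{(y-y_0)^2}{v}=\frac{2(y-y_0)(yy_0-\sigma^2)}{v^2}$ over $[y_0,y_1]$ gives
$$\int_{y_0}^{y_1}2(y-y_0)\Big(\frac{\sigma^2}{v^2}+\frac1{\tau^2}\Big)dy=y_0J_1 .\tag{3}$$

(a) We have $\nu\,ds=2y^2(y-y_0)(av)^{-2}dy$. Hence $\int\nu=1$, $q=(y-y_0)^2$, and $\int_s^1q^{-1/2}=(1/v-1/\tau^2)/J_1$. It follows that $1/\nu-b=\lambda v/(y\tau^2)$. By (3),
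$$A\sigma^2+B\tau^2=\int_0^1\frac\lambda y\Big(\sigma^2+\frac{v^2}{\tau^2}\Big)ds=\lambda y_0 .$$

(b) We have $ds=x\,dx/(2a^2(1-x))$. Hence $q=x^2/(4a^2(1-x)^2)$ and $\int_s^1q^{-1/2}=(x(1)-x)/a$. So $1-b=(1-x(1))c$, and $B=(1-x(1))^2q(1)=x(1)^2/(4a^2)$. Finally, $x(1)<1$ and $x(1)^2/2<2a^2$.

(c) Parametrize $r\in[0,1]$ by $dr=2y^2(y-y_0)(av)^{-2}dy$, and take $\kappa=v/(y_0y)$. Then $a\sqrt Q=(y-y_0)/y_0$ and $1+a\sqrt Q-\kappa=\sigma^2/(y_0y)$. By (3), $\Lambda(\kappa)=y_0J_1/(a^2y_0^2)=1/V(a)$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Condition on the pilot and on all covariates and outcomes. The $\zeta_s$ are martingale differences, and $\omega_t(Z_t)$ is a stopped martingale started at $1$. So $\mathbb ED_t=\mathbb E\omega_t(Z_t)=1$, which proves (a).

For the other parts, let $\mathcal F_t$ be generated by $(Z_s,Y_s,\Delta_s)_{s\le t}$. Given $\mathcal F_{t-1}$, $Z_t$ and $Y_t$, the variable $\zeta_t$ has mean $0$ and variance $\pi_t$, and $|\zeta_t|\le2$. Let $Z\sim P$ be independent of everything else, and let $\mathcal Z_0=\{z:\|\phi(z)\|^2\le2d\}$. Then $P(\mathcal Z_0^c)\le\varepsilon$, and
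$$\mathbb E|h_s(z)|^6\le Cn^{-3}\qquad\text{for all }z\in\mathcal Z_0.\tag{4}$$

**Step 1: The tilt.** We have
$$\mathbb E\chi(G+\ell)\ge\mathbb P(G\ge\ell+1)\ge\gamma e^{\sqrt{2L}}/(C\sqrt L),$$
so $\gamma U\to0$. Under the law proportional to $\chi(x+\ell)e^{-x^2/2}dx$, the mean of $-x$ lies in $[\ell,\ell+2]$. Therefore $m:=-\mathbb E[G\psi(G)]$ satisfies $m\sqrt{n/d}\to a$.

For $t>n$ we have $q_{t-1}\ge\gamma/C$. So $u_t$ solves $\partial_qu_t=-\frac12\partial_x^2u_t$, and its $x$-derivatives up to order six are $O_\gamma(1)$. Also $\gamma\le u_t\le U/2$ and $u_t(0,0)=1$. Gaussian integration by parts gives
$$m_t:=-\partial_xu_t(0,0)=\mathbf 1\{t>n\}\,m/\sqrt{q_{t-1}} .$$

**Step 2: The weights.** The overshoot $|\omega_t-\bar\omega_t|$ vanishes off $\mathcal Z_0$, and on $\mathcal Z_0$ it is $O_\gamma(\max_s|h_s|)$. Bound the fourth power of the maximum by the sum of fourth powers, and use (4). Since $\mathbb E\omega_t(z)=1$, we find that
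$$\sup_z\mathbb E|\omega_t(z)-\bar\omega_t(z)|^4\quad\text{and}\quad\sup_z|\mathbb E\bar\omega_t(z)-1|\quad\text{are negligible.}\tag{5}$$

Let $g\in L^2(P)$, and let $X_s(z)$ be bounded and $\mathcal F_{s-1}$-measurable. Then
$$\Big\langle g,\sum_sX_sh_s\Big\rangle=(nd)^{-1/2}\sum_sc_s\zeta_s\,\phi(Z_s)^\top\!\int gX_s\phi\,dP$$
is a sum of martingale differences. Since $T/(nd)\le1/(\gamma n)$,
$$\mathbb E\Big\langle g,\sum_sX_sh_s\Big\rangle^2\le O_\gamma(1/n)\,\max_s\mathbb E\Big\|\int gX_s\phi\,dP\Big\|^2 .\tag{6}$$
If $X_s=O_\gamma(1)$, the right side is $O_\gamma(\|g\|_2^2/n)$. Together with (5), this shows that for $\|g\|_2\le C$,
$$\mathbb E\langle g,\omega_t-1\rangle^2=O_\gamma(1/n),\qquad \mathbb E\langle g,\bar\omega_t-1\rangle^2\ \text{is negligible.}\tag{7}$$

**Step 3: The replication error.** The conditional variance of a score increment is
$$\mathbb E[h_s(z)^2\mid\mathcal F_{s-1}]=(q_s-q_{s-1})\cdot\phi(z)^\top M[\bar\omega_s]\phi(z)/d .$$
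Here $\|M[\bar\omega_s]\|_{\rm op}\le U$ and $|\operatorname{tr}M[\bar\omega_s]/d-\langle1,\bar\omega_s\rangle|\le U\sqrt\varepsilon$. By (7) and Assumption 1(b), $\phi(Z)^\top M[\bar\omega_s]\phi(Z)/d-1$ has negligible $L^2$ norm.

Fix $t$, and write $u^{(j)}_s(z)=\partial_x^ju_t(q_s,H_s(z))$. For $j=0,1,2$ and $r<t$, define
$$\mathcal E^{(j)}_r=\mathbf 1_{\mathcal Z_0}\Big(u^{(j)}_r-u^{(j)}_0-\sum_{s\le r}u^{(j+1)}_{s-1}h_s\Big).$$
We claim that
$$\mathbb E\max_r|\mathcal E_r^{(j)}(Z)|^4\ \text{ is negligible.}\tag{8}$$
Apply (2) to each increment, and add and subtract the conditional variance of $h_s$. This splits $\mathcal E^{(j)}_r(Z)$ into three sums.

- The first is a martingale with increments $\frac12u_{s-1}^{(j+2)}(h_s^2-\mathbb E[h_s^2\mid\mathcal F_{s-1},Z])$ on $\mathcal Z_0$. By (4) and Doob's inequality, its maximum has $L^2$ norm $O_\gamma(n^{-1/2})$.
- The second collects the differences between the conditional variances and $q_s-q_{s-1}$. The sum of their absolute values is negligible in $L^1$, by the preceding paragraph.
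- The third collects the Taylor remainders. Their total $L^1$ norm is $O_\gamma(n^{-1/2})$.

So the maximum in (8) is negligible in $L^1$. By (4) and Burkholder's inequality, its $L^6$ norm is $O_\gamma(1)$. Interpolation gives (8).

Let $\iota_s(z)$ indicate that $z\in\mathcal Z_0$ and that the sum defining $\omega_t(z)$ has not stopped before term $s$. Since $\gamma\le u_t\le U/2$, stopping requires $\max_r|\mathcal E^{(0)}_r|>\gamma/2$. Thus $\mathbb P(\iota_s(Z)=0)$ is negligible.

**Step 4: Only the linear part of the tilt matters.** We show that, uniformly over $g$ with $\langle g,1\rangle=0$ and $\|g\|_2\le C$,
$$n\,\mathbb E\langle g,\omega_t+m_tH_{t-1}\rangle^2\ \text{ is negligible.}\tag{9}$$
We have $\omega_t-1+m_tH_{t-1}=\sum_{s<t}X_sh_s$, where $X_s=\iota_su^{(1)}_{s-1}-u_0^{(1)}$. By (6), it suffices to prove that $\mathbb E\|\int gX_s\phi\,dP\|^2$ is negligible.

Put $X_r'=\mathbf 1_{\mathcal Z_0}u^{(2)}_{r-1}$. By Step 3, the function $X_s-\sum_{r<s}X'_rh_r$ has negligible fourth moment at $Z$. Its contribution is negligible, by the first bound of Lemma 2 and the inequality $\|gg'\|_{4/3}\le\|g\|_2\|g'\|_4$.

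What remains is the vector martingale
$$(nd)^{-1/2}\sum_{r<s}c_r\zeta_r\,M[gX'_r]\,\phi(Z_r).$$
By the second bound of Lemma 2, its second moment is at most
$$O_\gamma(1)\max_r\mathbb E\|M[gX_r']\|_F^2/d\ \le\ O_\gamma(1)\Big(\max_r\mathbb E\langle g,X_r'\rangle^2+\sqrt\varepsilon\Big).$$
By (8) with $j=2$, $X_r'$ is the sum of a constant, a stochastic integral with $O_\gamma(1)$ integrand, and an error negligible in $L^2$. The constant is orthogonal to $g$. The integral contributes $O_\gamma(1/n)$ by (6). So $\mathbb E\langle g,X'_r\rangle^2$ is negligible, and (9) follows.

**Step 5: Part (b).** Let $S_t=Y_t-F_t-\alpha$ and $\mu(z)=\mathbb E[S_t\mid Z_t=z]$. Then $\langle\mu,1\rangle=0$, $\int\mu\phi\,dP=\beta$, and
$$\hat\theta-\theta=\frac1T\sum_t(F_t-\mathbb EF)+(\alpha-\tilde\alpha)\Big(\frac1T\sum_tD_t-1\Big)+\frac1T\sum_tD_tS_t .$$
The first term has mean square at most $K/T=o(1/n)$.

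The variables $D_t-\langle1,\omega_t\rangle$ are martingale differences with second moments $O_\gamma(1)$. By (7) and independence of the pilot, the second term has mean square $O_\gamma(1/(nn_0))=o(1/n)$.

For the third term, write
$$D_tS_t=\big(D_t-\omega_t(Z_t)\big)S_t+\big(\omega_t(Z_t)S_t-\langle\mu,\omega_t\rangle\big)+\langle\mu,\omega_t\rangle .$$
We average the three pieces in turn. Throughout, we use that (5) is uniform in $z$ and that $(Z_t,Y_t)$ is independent of $\mathcal F_{t-1}$.

- The first average is
$$\frac1n\sum_t\frac{\zeta_tS_t}{\nu_t}\cdot\frac{\sqrt{1-\pi_t}\,\omega_t(Z_t)}{\bar\omega_t(Z_t)} .$$
The last factor differs from $1$ by at most $C\gamma U+2|\omega_t-\bar\omega_t|/\gamma$. Replacing it by $1$ changes the sum by a martingale of mean square $n^{-2}\sum_to(\gamma)=o(1/n)$.

- The second is an average of martingale differences. Since $\mathbb E\omega_t(z)^2\le CU$, its mean square is at most $CU/T=o(1/n)$.

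- By (9), the third differs by $o(n^{-1/2})$ in $L^2$ from
$$-\frac1T\sum_tm_t\langle\mu,H_{t-1}\rangle=-\frac1n\sum_sb_s\zeta_s\,\beta^\top\phi(Z_s),\qquad b_s=c_s\sqrt{\frac nd}\,\frac1T\sum_{t>s}m_t .$$
Since $q_t\asymp t/T$, Step 1 and convergence of Riemann sums give $\max_s|b_s-b(s/T)|\to0$.

Therefore
$$\hat\theta-\theta=\frac1n\sum_t\zeta_t\xi_t+o_{L^2}(n^{-1/2}),\qquad \xi_t=\frac{e_t}{\nu_t}+\Big(\frac1{\nu_t}-b_t\Big)\beta^\top\phi(Z_t).\tag{10}$$
The leading sum is a martingale. By (5), $n$ times its variance equals
$$\frac1T\sum_t\nu_t\,\mathbb E[\bar\omega_t(Z_t)\xi_t^2]=\frac{1+o(1)}T\sum_t\nu_t\,\mathbb E\xi_t^2=v_n+o(1).$$

Finally, $\sum_t(\Delta_t-\gamma\nu_t\langle1,\bar\omega_t\rangle)$ is a martingale with variance $O(n)$. By (7), $n^{-1}\sum_t\Delta_t\to1$ in probability.

**Step 6: Part (c).** The functions $\mathbb E[\xi_t^2\mid Z_t=z]$ are now bounded in $L^2(P)$. By (7), the sum of the conditional variances of $n^{-1/2}\zeta_t\xi_t$ is $v_n+o_P(1)$. Also $n^{-2}\sum_t\mathbb E(\zeta_t\xi_t)^4\le CT/n^2\to0$. The martingale central limit theorem therefore applies to (10).

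To estimate the variance, write $v_n=A\operatorname{Var}(Y-F)+(B-A)\|\beta\|^2$. The pilot sample variance is consistent for $\operatorname{Var}(Y-F)$. For $\|\beta\|^2$ we use a moment estimator in the spirit of Dicker (2014). Compute the sample covariance of $\phi$ with $Y-F$ on each half of the pilot. The two vectors are independent, with mean $\beta$ and covariance at most $(C/n_0)I_d$. Their inner product has mean $\|\beta\|^2$ and variance at most $C/n_0+Cd/n_0^2$. This tends to zero because $d\le CnL\le Cn\log n$. ∎

### A.4 Proof of Theorem 1

**Upper bound.** For $a=0$, uniform sampling suffices. Let $a>0$ and fix $\eta\in(0,1)$. Run Algorithm 1 with a pilot of $\lfloor\eta n/2\rfloor$ units, with $(n,T)$ replaced by $(\lfloor(1-\eta)n\rfloor,\lfloor T/2\rfloor)$. Use the target $a'=\min\{a\sqrt{1-\eta},1/\eta\}$ and the schedule of Lemma 1(a).

If the budget $n$ would be exceeded, stop and report the pilot mean of $Y$. This event has probability $o(1)$ and is independent of the pilot, so it adds $o(1/n)$ to the risk. Theorem 2 gives $\limsup nR_n\le V(a')/(1-\eta)$. Now let $\eta\to0$.

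**Lower bound, Step 1: Reduction to a posterior precision.** Fix any design. By labeling extra units at the end, we may assume that it labels exactly $n$ units out of at most $2T$. Let $\phi_1,\dots,\phi_n$ be their features.

Fix $\tau_1<\tau$. Take independent $\alpha\sim N(0,1)$, $\beta\sim N(0,\tau_1^2I_d/d)$ and $e_t\sim N(0,\sigma^2)$. The design depends on $(\alpha,\beta)$ only through observed data. So the posterior of $\alpha$ is the usual Gaussian one, with precision
$$\mathcal I=1+\min_{w\in\mathbb R^d}\Big\{\frac1{\sigma^2}\sum_{i=1}^n(1+w^\top\phi_i)^2+\frac{d\|w\|^2}{\tau_1^2}\Big\}.\tag{11}$$
Truncate the loss at $k/\mathcal I\le k$, for a fixed $k>0$. The truncated posterior loss is minimized at the posterior mean. Since $\theta=\mathbb EF+\alpha$, every estimator satisfies
$$\sup_{\mathcal P}\mathbb E(\hat\theta-\theta)^2\ \ge\ \mathbb E\min\{G^2,k\}\cdot\mathbb E[1/\mathcal I]-k\,\mathbb P(\|\beta\|>\tau).\tag{12}$$
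The last probability is exponentially small in $d\ge n$. For $a=\infty$, take $w=0$ in (11) and let $k\to\infty$.

Now let $a<\infty$, so that $n/d\to0$. Fix a continuous $\kappa>0$ on $[0,1]$. We will construct a random vector $w_n$ such that, uniformly over designs,
$$\frac dn\,\mathbb E\|w_n\|^2\le Q(1)+o(1),\qquad \frac1n\sum_i\mathbb E(1+w_n^\top\phi_i)^2\le\int_0^1\big(1+a\sqrt Q-\kappa\big)_+^2+o(1).\tag{13}$$
Given (13), apply Jensen's inequality in (12), and then let $k\to\infty$ and $\tau_1\uparrow\tau$. This yields $\liminf nR_n\ge1/\Lambda(\kappa)$. For $a>0$, Lemma 1(c) finishes the proof. For $a=0$, take $\kappa\equiv\tau^2/(\sigma^2+\tau^2)$.

**Step 2: What a design can select.** Let $\mathcal G_i$ be the observed history through the $i$th label. Let $N_i$ be the expected number of further units drawn up to the $i$th label, given $\mathcal G_{i-1}$. Then $\sum_i\mathbb EN_i\le2T$.

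Each new covariate is independent of the past. A union bound over the units drawn therefore shows that, given $\mathcal G_{i-1}$, the $i$th labeled covariate has density at most $N_i$ with respect to $P$.

Call step $i$ *short* if $N_i\le L/\gamma$, *long* if $N_i>\gamma^{-6}$, and *medium* otherwise. The expected number of steps that are not short is at most $2n/L=o(n)$. Let $g_i$ be the conditional density on short steps, and zero on the others. Then $0\le g_i\le L/\gamma$ and $\langle g_i,1\rangle\le1$.

**Step 3: The vector $w_n$.** Put $\kappa_i=\kappa(i/n)$, $Q_i=n^{-1}\sum_{j\le i}\kappa_j^2$ and $w_0=0$. Let $r_i=w_{i-1}^\top\phi_i$. On short steps, let $x_i$ be the point of $[-\kappa_i,\kappa_i]$ nearest to $1+r_i$. On the other steps, let $x_i=0$. Define
$$w_i=w_{i-1}-\frac1d\big(x_i\phi_i-\mathbb E[x_i\phi_i\mid\mathcal G_{i-1}]\big).$$
This is a martingale, and its $i$th increment has conditional covariance at most $\kappa_i^2M[g_i]/d^2$.

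Assumption 1(b) gives $\operatorname{tr}M[g_i]\le d(1+O_\gamma(\sqrt\varepsilon))$, which proves the first part of (13). It also gives $\langle g_i,\|\phi\|^4\rangle\le Cd^2$. So $\mathbb E\|w_i\|^4\le C$, by Burkholder's inequality in Hilbert space.

Next, $\|\mathbb E[x_i\phi_i\mid\mathcal G_{i-1}]\|=O_\gamma(1)$ by Lemma 2. On short steps, $\|\phi_i\|^2/d-1$ is negligible in $L^2$. Hence, up to an error negligible in $L^2$,
$$1+w_n^\top\phi_i=(1+r_i-x_i)+(w_n-w_i)^\top\phi_i .\tag{14}$$

**Step 4: Later labels contribute little.** Let $\Gamma_j=\sum_{i<j}\phi_i\phi_i^\top$. By orthogonality of martingale increments and the third bound of Lemma 2,
$$\sum_i\mathbb E\big((w_n-w_i)^\top\phi_i\big)^2\le\frac C{d^2}\sum_j\mathbb E\langle g_j,\phi^\top\Gamma_j\phi\rangle\le\frac C{d^2}\sum_j\mathbb E\Big[\operatorname{tr}\Gamma_j+O_\gamma(\varepsilon^{1/4}\sqrt d)\,\|\Gamma_j\|_F\Big].$$
For the trace,
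$$\mathbb E\operatorname{tr}\Gamma_j\le2nd+2T\,\mathbb E\big[\|\phi\|^2\mathbf 1\{\|\phi\|^2>2d\}\big]\le2nd+4T\varepsilon d\le Cnd .$$
Also $0\preceq\Gamma_j\preceq\sum_{t\le2T}\phi(Z_t)\phi(Z_t)^\top$, so $\mathbb E\|\Gamma_j\|_F^2\le C(Td^2+T^2d)=O_\gamma(nd^2)$. The total is at most
$$Cn^2/d+O_\gamma(\varepsilon^{1/4})\,n\sqrt{n/d}=o(n).$$

**Step 5: Earlier labels offer only Gaussian tails.** For an independent $Z\sim P$, consider the martingale $\tilde H_j=\sqrt{d/n}\,w_j^\top\phi(Z)$. Its increments have third absolute moments $O_\gamma(n^{-3/2})$. Their conditional variances are at most
$$(Q_j-Q_{j-1})\cdot\phi(Z)^\top M[g_j]\phi(Z)/d .$$
By Assumption 1(b), $\mathbb E(\phi(Z)^\top M[g_j]\phi(Z)/d-1)_+$ is negligible.

Fix $i$ and $N\in\{L/\gamma,\gamma^{-6}\}$. Put $\bar q=Q_{i-1}+\gamma$, and define
$$\Psi(x)=(x^2-2\bar q\log N)_+,\qquad u(q,x)=\mathbb E\Psi\big(x+\sqrt{\bar q-q}\,G\big),\quad 0\le q\le Q_{i-1}.$$
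The function $u$ is convex in $x$, and $u\ge\Psi$. It satisfies the conditions of (2), because the smoothing variance is at least $\gamma$.

Sum (2) along $(Q_j,\tilde H_j)$ and take expectations. Since $\partial_x^2u\ge0$, the upper bound on the conditional variances suffices, and we get
$$\mathbb E\Psi(\tilde H_{i-1})\le u(0,0)+\text{negligible}.$$
The inequality $\mathbb P(G^2>s)\le e^{-s/2}$ gives $u(0,0)\le2\bar q/N$. By the density bound of Step 2,
$$\mathbb E\Big[\mathbf 1\{N_i\le N\}\Big(r_i^2-\frac{2n}d\,\bar q\log N\Big)_+\Big]\le\frac nd\,N\,\mathbb E\Psi(\tilde H_{i-1})\le\frac{Cn}d=o(1).\tag{15}$$

**Step 6: Summing over the steps.** We treat the three kinds of step separately.

- *Short steps.* Take $N=L/\gamma$ in (15). Then $|r_i|\le a\sqrt{Q_{i-1}}+o_{L^2}(1)$ on these steps, and so
$$|1+r_i-x_i|=(|1+r_i|-\kappa_i)_+\le\big(1+a\sqrt{Q_{i-1}}-\kappa_i\big)_++o_{L^2}(1).$$

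- *Medium steps.* Take $N=\gamma^{-6}$ in (15). The threshold $(2n/d)\bar q\log N$ is bounded, and the expected number of medium steps is $o(n)$. So they contribute $o(n)$ to $\sum_i\mathbb E(1+r_i)^2$.

- *Long steps.* Assumption 1(a) gives $\mathbb E[r_i^2\mid\mathcal G_{i-1}]\le(KN_i)^{1/3}\|w_{i-1}\|^2$. On long steps, $N_i^{2/3}\le\gamma^2N_i$. By Cauchy–Schwarz,
$$\sum_i\mathbb E[r_i^2\mathbf 1\{i\text{ long}\}]\le C\sum_i(\gamma^2\mathbb EN_i)^{1/2}\le Cn\sqrt\gamma=o(n).$$
Since their expected number is $o(n)$, they too contribute $o(n)$ to $\sum_i\mathbb E(1+r_i)^2$.

Combining these bounds with (14) and Step 4, by Minkowski's inequality, proves (13). ∎

**Cell indicators.** For the example in Section 3.1, $w^\top\phi$ can be any mean-zero function of the cell. Let it equal $-\tau^2/(\sigma^2+\tau^2)$ on the at most $n$ visited cells, and be constant elsewhere. When $d/n\to\infty$, (11) and (12) then give $\liminf nR_n\ge\sigma^2+\tau^2$. Uniform sampling attains this value.

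### A.5 Proof of Proposition 1

The centered summands of (1) are martingale differences. So the risk is at least
$$T^{-2}\sum_t\mathbb E\big[(Y_t-f_t(Z_t))^2(1/\pi_t-1)\big].$$
Take $\alpha=0$ and independent $e_t\sim N(0,\sigma^2)$. Draw $\beta$ from $N(0,\tau^2I_d/d)$ conditioned on $\|\beta\|\le\tau$, an event of probability at least $1/2$.

Let $\Pi_t$ project onto the orthogonal complement of the features labeled before time $t$. Condition on the observed past, $Z_t$, $(I_d-\Pi_t)\beta$ and $\|\Pi_t\beta\|$. Then $\Pi_t\beta$ is uniform on a sphere in the range of $\Pi_t$. So the conditional mean of $(Y_t-f_t(Z_t))^2$ is at least
$$s_t^2:=\sigma^2+\|\Pi_t\beta\|^2\,\|\Pi_t\phi(Z_t)\|^2/d .$$

Under the unconditioned prior, $\Pi_t\beta\sim N(0,\tau^2\Pi_t/d)$ given the past, and $\mathbb E\operatorname{tr}(I_d-\Pi_t)\le n=o(d)$. Hence $s_t^2\to\sigma^2+\tau^2$ in probability, uniformly in $t$. The same holds under the conditioned prior, where also $\mathbb Es_t^2\le\sigma^2+\tau^2$.

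By Cauchy–Schwarz and $\sum_t\mathbb E\pi_t\le n$, the average risk is at least
$$\frac{(\sum_t\mathbb Es_t)^2}{T^2n}-\frac{\sigma^2+\tau^2}T=\frac{\sigma^2+\tau^2-o(1)}n .\qquad∎$$

### A.6 Proof of Proposition 2

We use the standard covering argument for restricted isometries. For a set of $n$ units, let $\Phi$ be the $n\times d$ matrix of their features. For a fixed set and a fixed unit vector $v\in\mathbb R^n$, we have $\|\Phi^\top v\|^2\sim\chi^2_d$. The Chernoff bound at $xd$ is $\exp\{-d(x-1-\log x)/2\}$, for the lower tail if $x<1$ and for the upper tail if $x>1$.

There are at most $e^{n(L+1)}=e^{d(a^2/2+o(1))}$ sets. For fixed $\eta$, the unit sphere has an $\eta$-net with at most $(3/\eta)^n=e^{o(d)}$ points.

Fix $0<\rho_2<\rho_1<\rho$, and choose $C>1$ with $C-1-\log C>a^2$. With probability tending to one,
$$\rho_1d\le\|\Phi^\top v\|^2\le Cd$$
for all sets and all net points. For small $\eta$, this implies $\Phi\Phi^\top\succeq\rho_2dI_n$ for every set.

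We may assume that exactly $n$ units are labeled. Formulas (11) and (12) still hold when the pool is seen in advance. On the event above,
$$\mathcal I=1+\mathbf 1^\top\big(\sigma^2I_n+\tau_1^2\Phi\Phi^\top/d\big)^{-1}\mathbf 1\le1+\frac n{\sigma^2+\rho_2\tau_1^2}.$$
Substitute this in (12) and let $n\to\infty$. Then let $k\to\infty$, $\tau_1\uparrow\tau$ and $\rho_2\uparrow\rho$. ∎
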